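# NONPARAMETRIC PRICING OF INTEREST RATE DERIVATIVES WITH INDEPENDENT UNOBSERVED FACTORS

Claude

*Autonomous unpublished manuscript*

We study models in which the short rate is a sum of independent stationary diffusions, each bounded below, and only the sum is observed, at a fixed interval. Suppose that each factor has a linear drift or a discrete spectrum, and that no two factor autocovariances share a decay rate. Then the number of factors and all their drift and diffusion functions are nonparametrically identified.

For estimation we assume a known number of factors, linear drifts with distinct speeds, sufficiently smooth diffusion functions, and regular densities with a power-law lower edge and exponentially small upper tail. An explicit density-matching estimator of each diffusion function then attains the pointwise minimax rate. For smooth payoffs, and risk premia that are known multiples of the instantaneous variances, the stationary average of a price is estimated at rate root-$n$ with any number of factors. The price at a given state is estimated at rate root-$n$ if a boundary index $\kappa$ is below $3/2$. If $\kappa>3/2$, as it always is with three or more factors, we obtain a slower rate, which is minimax for discount bonds of almost every maturity.

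KEYWORDS: Multi-factor term structure models, unobserved factors, density-matching, deconvolution, discrete-time sampling, minimax rates.

## 1. INTRODUCTION

INTEREST RATES RESPOND TO SEVERAL SOURCES OF RISK, some transitory and some persistent. A standard way to allow for this is to write the short rate as

$$(1.1)\qquad r_t=\alpha+X_{1t}+\cdots+X_{dt},\qquad dX_{jt}=\mu_j(X_{jt})\,dt+\sigma_j(X_{jt})\,dW_{jt},$$

where the factors are independent, have mean zero, and are not observed. Cox, Ingersoll, and Ross (1985, CIR hereafter), Longstaff and Schwartz (1992), and Chen and Scott (1993) take every factor to be a square-root process.

Aït-Sahalia (1996) showed that with one factor the volatility needs no functional form. Given a linear drift, he recovers $\sigma^2$ from the marginal density of the discretely sampled rate, and the resulting derivative prices converge at rate root-$n$. He proposes multi-factor models as an extension. In (1.1), however, the inputs to his method are missing. The short rate is in general not Markov, and its marginal density is a convolution of $d$ unknown densities.

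We show that the short rate nevertheless reveals the whole model. Theorem 1 identifies $d$ and every $\mu_j$ and $\sigma_j^2$, for factors that are bounded below, have linear drift or discrete spectrum, and share no rate of autocovariance decay. Theorems 2 and 3 return to linear drifts and give the rates in Table I. These depend on how the density of each factor vanishes at its lower boundary $l_j$. If it behaves like $(y-l_j)^{\nu_j-1}$, with $\nu_j>1$, the relevant indices are $\kappa_j=\sum_{i\ne j}\nu_i$ and $\kappa=\max_j\kappa_j$.

TABLE I
RATES OF CONVERGENCE WITH LINEAR DRIFTS AND $s$ DERIVATIVES

| Quantity | One observed factor (Aït-Sahalia (1996)) | $d\ge2$ unobserved factors (Assumptions A3–A4) |
|---|---|---|
| $\sigma_j^2$ at a point | $n^{-s/(2s+1)}$ | $n^{-s/(2s+2\kappa_j+1)}$ |
| Price at a given state | $n^{-1/2}$ | $n^{-1/2}$ if $\kappa<3/2$; $n^{-(s+2)/(2s+2\kappa+1)}$ if $\kappa>3/2$ |
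| Stationary average price | | $n^{-1/2}$ |

Most nonparametric work at a fixed sampling interval observes the state. Hansen, Scheinkman, and Touzi (1998) identify both coefficients of a scalar diffusion from its density and one eigenpair, and Gobet, Hoffmann, and Reiß (2004) find the minimax rates. Kristensen (2008, 2010) studies estimated prices and semiparametric likelihood. Multivariate diffusions are treated by Chen, Hansen, and Scheinkman (2009), Nickl (2024), and Alberti et al. (2024).

The model closest to ours is that of Bibby, Skovgaard, and Sørensen (2005), who add diffusions with linear drifts to obtain a prescribed marginal law and autocorrelation. Forman and Sørensen (2008) estimate parametric versions. Scholz et al. (2017) separate one diffusion from a faster Ornstein–Uhlenbeck noise. General identification results for hidden Markov models use serially independent noise (Gassiat, Le Corff, and Lehéricy (2020)) or injectivity conditions (Hu and Shum (2012)). In (1.1) all components are persistent and nonparametric, and one scalar is observed for a state of dimension $d$.

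Recovering the law of a component by integrating a logarithmic derivative is an idea from the literature on Kotlarski's (1967) identity: see Li and Vuong (1998), Schennach (2004), and Bonhomme and Robin (2010). Those papers have several measurements of each unobserved variable. Here other dates must play that role, although the factors move in between. The exponent in the first row of Table I is Fan's (1991) exponent for independent data and a known error law. We attain it with the other factors' laws unknown, and we prove that the serial dependence cannot be used to improve it.

Section 2 establishes identification and Section 3 estimates the diffusion functions. Section 4 treats derivative prices, Section 5 specializes to discount bonds, and Section 6 concludes. Appendix 1 lists the assumptions, Appendix 2 the known results that we use, and Appendix 3 the remaining proofs.

## 2. NONPARAMETRIC IDENTIFICATION OF THE FACTORS

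### 2.1. Separating the Factors

We take the sampling interval as the unit of time. Under Assumption A1, factor $j$ is stationary on an interval $I_j$ with finite lower end $l_j$. Let $p_j$ be its density, $a_j=\sigma_j^2/2$, and $w_j=a_jp_j$. Then $w_j'=\mu_jp_j$, the generator is $L_jf=(w_jf')'/p_j$, and the factor is time-reversible.

Under Assumption A2 the identity function has an orthogonal expansion in $L^2(p_j)$,

$$(2.1)\qquad y=\sum_{\eta\in\Lambda_j}f_\eta(y),\qquad L_jf_\eta=-\eta f_\eta,\qquad f_\eta\ne0.$$

Thus $\Lambda_j$ is the set of decay rates in the autocovariance of factor $j$. These sets are assumed disjoint. The mean of $r$ gives $\alpha$, and its autocovariances give the union $\Lambda$ of the $\Lambda_j$. They do not say which rates belong to the same factor.

We first record that for $\eta\in\Lambda_j$,

$$(2.2)\qquad w_j(y)f_\eta'(y)=-\eta\int_{l_j}^y f_\eta p_j .$$

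Indeed, the eigenvalue equation shows that $w_jf_\eta'$ has a limit at $l_j$. The limit is zero because $\int w_jf_\eta'^2<\infty$, while the scale density $1/w_j$ is not integrable at $l_j$. Each $f_\eta$ has finitely many zeros. This is clear for a linear drift, and follows from Sturm oscillation theory for a discrete spectrum (Weidmann (1987, Section 14)). By (2.2), $f_\eta$ is therefore *strictly monotone near $l_j$*.

For $z\ge0$, reweight the law of the process by the current short rate:

$$E_z[\,\cdot\,]=E[\,\cdot\;e^{-zr_0}]/E[e^{-zr_0}].$$

The weight is bounded, and the factors remain independent under $E_z$. Write $f_\eta$ also for $f_\eta(X_{j0})$. Given the state at date $0$, past and future are independent, and by reversibility they have the same conditional law. Hence for integers $k,k'\ge1$,

$$(2.3)\qquad m_k(z)\equiv E_z[r_k]-\alpha=\sum_{\eta\in\Lambda}e^{-\eta k}E_z[f_\eta],$$

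$$(2.4)\qquad \operatorname{cov}_z(r_{-k},r_{k'})=\sum_{\eta\in\Lambda}e^{-\eta k}\sum_{\eta'\in\Lambda}e^{-\eta'k'}\operatorname{cov}_z(f_\eta,f_{\eta'}).$$

The left sides are observable. By orthogonality and the Cauchy–Schwarz inequality, each series has absolutely summable coefficients when taken one index at a time. A finite signed measure on $(0,1]$ is determined by its moments of orders $k\ge1$. So every $E_z[f_\eta]$ and every $\operatorname{cov}_z(f_\eta,f_{\eta'})$ is identified.

We claim that *$\eta$ and $\eta'$ belong to different factors if and only if $\operatorname{cov}_z(f_\eta,f_{\eta'})=0$ for all $z\ge0$.* Independence gives one direction. For the other, let $\eta,\eta'\in\Lambda_j$ and put $\varphi_j(z)=E[e^{-zX_{j0}}]$. Then

$$2\varphi_j(z)^2\operatorname{cov}_z(f_\eta,f_{\eta'})=\iint e^{-z(y+v)}\{f_\eta(y)-f_\eta(v)\}\{f_{\eta'}(y)-f_{\eta'}(v)\}\,p_j(y)p_j(v)\,dy\,dv.$$

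This is the Laplace transform of a finite signed measure in the variable $y+v$. Values of $y+v$ near $2l_j$ arise only when both points are near $l_j$. There the product of the differences has one strict sign off the diagonal. The measure is therefore nonzero, and its transform does not vanish identically.

The claim identifies $d$ and the sets $\Lambda_j$. By (2.1),

$$-\varphi_j'(z)/\varphi_j(z)=\sum_{\eta\in\Lambda_j}E_z[f_\eta],\qquad\varphi_j(0)=1,$$

which identifies $p_j$ and $I_j$. The function $f_\eta p_j$ has Laplace transform $\varphi_j(z)E_z[f_\eta]$, so $f_\eta$ is identified too.

The last step is that of Hansen, Scheinkman, and Touzi (1998). The derivative $f_\eta'$ cannot vanish on an interval, so (2.2) and continuity determine $w_j$. Then $\sigma_j^2=2w_j/p_j$ and $\mu_j=w_j'/p_j$. We have proved the following.

THEOREM 1: *Among models satisfying Assumptions A1–A2, the joint distributions of the short rate at three sampling dates identify $\alpha$, the number of factors $d$, and, up to relabeling, the state interval, drift function, and diffusion function of every factor.*

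The theorem also holds if $r$ is observed with i.i.d. errors of unknown law, independent of the factors, with mean zero, finite variance, and a finite Laplace transform for $z\ge0$. Such errors cancel from (2.3) and (2.4).

Disjointness of the $\Lambda_j$ cannot simply be dropped. Two square-root processes with the same speed and volatility parameter add up to a third (Shiga and Watanabe (1973)). The condition is generic, however. Multiplying $(\mu_j,\sigma_j^2)$ by $c_j$ multiplies $\Lambda_j$ by $c_j$, and two of the sets then meet for only countably many ratios $c_i/c_j$.

### 2.2. Density-Matching with Linear Drifts

If $\mu_j(y)=-\beta_jy$, then $\Lambda_j=\{\beta_j\}$ and the solution is explicit. Define $c_{jk}$ by

$$\sum_{k=0}^{d-1}c_{jk}\,v^k=\prod_{i\ne j}\frac{v-e^{-\beta_i}}{e^{-\beta_j}-e^{-\beta_i}}.$$

Equation (2.3), which also holds for $k=0$, reads $m_k=-\sum_je^{-\beta_jk}\varphi_j'/\varphi_j$. Therefore

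$$(2.5)\qquad \varphi_j(z)=\exp\Big\{-\sum_{k=0}^{d-1}c_{jk}\int_0^zm_k(v)\,dv\Big\}.$$

Aït-Sahalia's formula can now be applied to each unobserved factor:

$$(2.6)\qquad \sigma_j^2(y)=\frac{2\beta_j}{p_j(y)}\int_y^\infty v\,p_j(v)\,dv.$$

## 3. NONPARAMETRIC ESTIMATION OF THE DIFFUSIONS

From now on $d\ge2$ is known, the data are $r_1,\dots,r_n$, and a state $x=(x_1,\dots,x_d)$ is fixed. The model lies in the class $\mathcal C$ of Assumption A3. Its drifts are linear with separated speeds, its diffusion functions have $s$ derivatives, and its densities are $O(e^{-4\gamma y})$. The boundary exponents $\nu_j>1$ are unknown but have known upper bounds $\bar\nu_j$. Put

$$\bar\nu=\sum_j\bar\nu_j,\qquad\kappa_j=\bar\nu-\bar\nu_j,\qquad\kappa=\max_j\kappa_j,\qquad M=\lceil\bar\nu\rceil+2.$$

We require $s\ge2M+4$. All $O_p$ bounds below are uniform over $\mathcal C$.

Let $\hat E$ denote the average over $t\le n-2d$, and let $\hat\alpha=\hat E[r_t]$. Fit $\sum_j\operatorname{var}(X_{j0})e^{-\beta_jk}$ to the sample autocovariances at lags $0,\dots,2d-1$ by least squares, over the compact range of positive variances and separated speeds implied by A3. This gives $\hat\beta_j$ and $\hat c_{jk}$. The sample version of (2.5) is

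$$(3.1)\qquad\hat m_k(z)=\frac{\hat E[(r_{t+k}-\hat\alpha)e^{-zr_t}]}{\hat E[e^{-zr_t}]},\qquad\hat\varphi_j(z)=\exp\Big\{-\sum_k\hat c_{jk}\int_0^z\hat m_k\Big\}.$$

We use it at $z=-\gamma+i\xi$, integrating from $0$ to $-\gamma$ and then vertically. If the denominator vanishes on that path, set $\hat\varphi_j(z)=0$.

For factor $j$ define

$$D_0=p_j(x_j),\qquad D_m=\int_{x_j}^\infty\frac{(y-x_j)^{m-1}}{(m-1)!}\,p_j(y)\,dy\quad(m\ge1).$$

Let $K$ be smooth, even, supported in $[-1,1]$, and equal to one near zero. With bandwidth $h=n^{-1/(2s+2\kappa_j+1)}$, set

$$(3.2)\qquad\hat D_m=\frac1{2\pi}\int e^{zx_j}(-z)^{-m}K(h\xi)\,\hat\varphi_j(z)\,d\xi,\qquad\hat\sigma_j^2(x_j)=\frac{2\hat\beta_j(\hat D_2+x_j\hat D_1)}{\hat D_0}.$$

THEOREM 2: *Under Assumption A3, for each $j$:*

(i) $\hat\sigma_j^2(x_j)-\sigma_j^2(x_j)=O_p\big(n^{-s/(2s+2\kappa_j+1)}\big)$.

(ii) *If $\mathcal C$ is large enough in the sense of Assumption A5, there is $c>0$ such that*

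$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal C}\ P\big(|T_n-\sigma_j^2(x_j)|\ge c\,n^{-s/(2s+2\kappa_j+1)}\big)\ge\tfrac14,$$

*where $T_n$ ranges over all estimators. This remains true when $\alpha$, all the speeds, and the laws of all other factors are known.*

One might expect the integral in (3.1) to accumulate noise and slow the rate. It does not, because the inversion weight in (3.2) oscillates at frequency $x_j-l_j>0$, and an integration by parts cancels the loss. Part (ii) uses the fact that a sampled CIR factor contains an exactly i.i.d. gamma component, however persistent it is. That component blurs the other factors at every date.

## 4. PRICING INTEREST-RATE-DERIVATIVE SECURITIES

### 4.1. Nonparametric Plug-In

Under Assumption A4, factor $j$ has risk-neutral drift $-\beta_jy+\lambda_ja_j(y)$, with $\lambda_j\in[0,\gamma/2]$ known. The market price of risk is thus proportional to the volatility, as in the CIR model. A security with smooth payoff $G(r_T,X_T)$ has price and average price

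$$U(x)=E^Q\Big[e^{-\int_0^Tr_t\,dt}\,G(r_T,X_T)\,\Big|\,X_0=x\Big],\qquad\bar U=E[U(X_0)].$$

Equivalently, $U=e^{-\alpha T}(e^{TA_1}\otimes\cdots\otimes e^{TA_d})G$, where

$$(4.1)\qquad A_ju=a_ju''+(\lambda_ja_j-\beta_jy)u'-yu.$$

The estimate (3.2) need not define a diffusion, so we first fit an admissible model. Let $\mathcal C_j$ be the set of one-factor models that A3 allows for factor $j$. Writing $\delta$ for the difference between two such models, define

$$\bar\Delta=|\delta\beta|+\int|z|^{-M}|\delta\varphi(z)|\,d\xi,\qquad\Delta=\bar\Delta+\sum_{m=2}^M|\delta D_m|.$$

Let $H=n^{1/(2\bar\nu+3)}$. For each $j$, choose the member of $\mathcal C_j$ that is closest in $\Delta$ to $(\hat\beta_j,\ \hat\varphi_j1_{|\xi|\le H},\ \hat D_2,\dots,\hat D_M)$. It is enough to minimize to within $1/n$ over a countable dense subset, which makes the choice measurable. Let $\hat U(x)$ be the price computed from these factors and $\hat\alpha$. Define $\hat{\bar U}$ in the same way, using $\bar\Delta$.

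### 4.2. The Rates of Convergence of Nonparametric Prices

Prices are Lipschitz functions of these weak distances, even between models with different state intervals.

LEMMA 1: *Take two models in $\mathcal C_j$, with densities $p,\tilde p$ and pricing operators $A,\tilde A$ that have the same $\lambda\in[0,\gamma/2]$. Let $g\in C^s(\mathbb R)$ have derivatives of orders $0,\dots,s$ bounded by one. Put $u(t)=e^{tA}g$ and $\tilde u(t)=e^{t\tilde A}g$. Then*

$$|u(T,x_j)-\tilde u(T,x_j)|\le C\Delta,\qquad\Big|\int u(T)\,p-\int\tilde u(T)\,\tilde p\Big|\le C\bar\Delta,$$

*where $C$ depends only on $T$ and the constants of the class.*

THEOREM 3: *Under Assumptions A3–A4:*

(i) $\hat{\bar U}-\bar U=O_p(n^{-1/2})$.

(ii) $\hat U(x)-U(x)=O_p(\rho_n)$, *where*

$$\rho_n=\begin{cases}n^{-1/2},&\kappa<3/2,\\ (n^{-1}\log n)^{1/2},&\kappa=3/2,\\ n^{-(s+2)/(2s+2\kappa+1)},&\kappa>3/2.\end{cases}$$

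(iii) *Let $\kappa=\kappa_j>3/2$ and let A5 hold. Suppose that in the reference model of A5 for factor $j$,*

$$(4.2)\qquad\partial_j^2U(x)+\lambda_j\,\partial_jU(x)\ne0.$$

*Then for some $c>0$, $\ \liminf_n\inf_{T_n}\sup_{\mathcal C}P(|T_n-U(x)|\ge c\rho_n)\ge1/4$.*

The threshold has a simple origin. The sensitivity of $U(x)$ to the density $p_j$ has a kink at $x_j$, so its Fourier transform decays like $|\xi|^{-2}$. Removing the other factors magnifies the noise at frequency $\xi$ by $|\xi|^{\kappa_j}$. The variance is of order $1/n$ when $|\xi|^{2\kappa_j-4}$ is integrable at infinity. Averaging over the state removes the kink.

## 5. DISCOUNT BOND PRICING

For $G=1$, condition (4.2) holds at every maturity outside a discrete set. To see this, note that $U$ is $e^{-\alpha T}$ times the product of the positive functions $u_j(T,\cdot)=e^{TA_j}1$. As $T\to0$,

$$u_j(T,y)=1-Ty+\tfrac12T^2\{y^2+\beta_jy-\lambda_ja_j(y)\}+O(T^3)$$

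in $C^2$ near $x_j$. Hence $u_j''+\lambda_ju_j'$ equals $-\lambda_jT+O(T^2)$ if $\lambda_j>0$, and $T^2+O(T^3)$ if $\lambda_j=0$. It is analytic in $T>0$ by the spectral theorem, so its zeros are isolated.

Since every $\bar\nu_j$ exceeds one, $\kappa>2$ whenever $d\ge3$. With three or more factors, no estimator of these bond prices is root-$n$ consistent uniformly over a class satisfying A5.

The slow case is also relevant with two factors. If $r$ is a sum of independent gamma variables with shapes $\nu_j$, the Cauchy–Schwarz inequality gives $\sum_j\nu_j\ge(Er)^2/\operatorname{var}(r)$. Table II of Aït-Sahalia (1996) reports a mean of 0.08362 and a standard deviation of 0.03591, so this ratio is about 5.4. A sum of two or more nonnegative CIR factors with those moments has $\kappa\ge2.7$.

Part (i) of Theorem 3 allows the risk premia to be calibrated. Suppose that the average prices of finitely many bonds are given, and that in the true model the map from $\lambda\in[0,\gamma/2]^d$ to these prices has a Lipschitz inverse. Lemma 1 is uniform in $\lambda$, so least squares applied to $\hat{\bar U}$ estimates $\lambda$ at rate root-$n$. Prices are Lipschitz in $\lambda$, by Duhamel's formula and (A.6) below. The rates in (i) and (ii) therefore continue to hold at that model.

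## 6. CONCLUSIONS

Under A1–A2, one discretely sampled interest rate determines an entire independent-factor model, with no functional form for any drift or volatility. For the smooth linear-drift models of A3, density-matching remains explicit and attains the minimax rate. The cost of not observing the factors is set by their densities near the lower boundary. Under A4, root-$n$ pricing extends to any number of factors for average prices, but it fails for prices at a given state once $\kappa>3/2$ and (4.2) holds.

We have not obtained rates for nonlinear drifts or kinked payoffs, limit distributions, or a matching lower bound at $\kappa=3/2$. The smoothness required in A3 has not been minimized. Independence of the factors is used throughout.

## APPENDIX 1: REGULARITY CONDITIONS

ASSUMPTION A1: *The factors are independent. Factor $j$ is a diffusion on $I_j=(l_j,\bar l_j)$, with $-\infty<l_j<0<\bar l_j\le\infty$. The functions $\mu_j$ and $\sigma_j^2>0$ are $C^2$ on $I_j$. The scale function is unbounded at both ends and the speed measure is finite. The factor is stationary, with mean zero and finite variance.*

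If $\mu(y)=-\beta y$, then $w$ has a limit at $l$, which is zero because $1/w$ is not integrable there. So $w(y)=\beta\int_y^\infty vp(v)\,dv$, which is (2.6), and $\int w=\beta E[X^2]<\infty$. The stochastic integral in (1.1) is then a martingale, and $E[X_t\mid X_0]=e^{-\beta t}X_0$. Thus (2.1) holds with one term.

ASSUMPTION A2: *Each factor has either the drift $-\beta_jy$ or a generator with discrete spectrum in $L^2(p_j)$. The sets $\Lambda_j$ in (2.1) are pairwise disjoint.*

Fix $x$, $\gamma>0$, $C_0>1$, numbers $\bar\nu_j>1$, and an integer $s\ge2M+4$.

ASSUMPTION A3: *The model belongs to the class $\mathcal C$ defined by A1, $|\alpha|\le C_0$, $\beta_{j+1}-\beta_j\ge1/C_0$, and the following conditions on each factor.*

(i) *$\mu_j(y)=-\beta_jy$, with $1/C_0\le\beta_j\le C_0$.*

(ii) *$\sigma_j^2$ is $C^s$ on the closure of $I_j$ and vanishes at finite endpoints. Its derivatives of orders $1,\dots,s$ are bounded by $C_0$.*

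(iii) *$l_j\ge-C_0$ and $p_j(y)\le C_0e^{-4\gamma y}$. Both $p_j$ and $\sigma_j^2$ are at least $1/C_0$ on $[x_j-1/C_0,\,x_j+1/C_0]$.*

(iv) *For some $\nu_j\in[1+1/C_0,\bar\nu_j]$, the transform $\Phi_j(z)=E[e^{-z(X_{j0}-l_j)}]$ satisfies, on the line $\operatorname{Re}z=-\gamma$,*

$$1/C_0\le|z|^{\nu_j}|\Phi_j(z)|\le C_0,\qquad|z|^{\nu_j+1}|\Phi_j'(z)|\le C_0.$$

Condition (iv) is the ordinary smoothness condition of deconvolution. A centered CIR factor whose gamma law has shape $\nu>1$ and rate $\omega>4\gamma$ has $\Phi(z)=(1+z/\omega)^{-\nu}$. It satisfies (i)–(iv) with exponent $\nu$ when $C_0$ is large.

ASSUMPTION A4: *Under the pricing measure the factors are independent, with drifts $-\beta_jy+\lambda_ja_j(y)$ for known $\lambda_j\in[0,\gamma/2]$. The payoff $G$ is a known function on $\mathbb R^{1+d}$ with bounded continuous derivatives of orders $0,\dots,s$.*

The last assumption is used only for lower bounds. In a *reference model for factor $j$*, each factor $i\ne j$ is a centered CIR process with exponent $\bar\nu_i$. Factor $j$ is the centered Jacobi process on a bounded interval, with

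$$p(y)\propto(y-l)^{\bar\nu_j-1}(\bar l-y)^{\bar\nu_j+1},\qquad a(y)=\beta(y-l)(\bar l-y)/(2\bar\nu_j+2).$$

ASSUMPTION A5: *For each $j$, some reference model satisfies A3 with a constant smaller than $C_0$.*

This holds whenever $4\gamma|x_i|<\bar\nu_i$ for all $i$ and $C_0$ is large enough. For the CIR factors, take $\omega$ slightly above $4\gamma$. For the Jacobi factor, the endpoint expansion of the beta integral gives $\Phi(z)\sim cz^{-\bar\nu_j}$ and $\Phi'(z)=O(|z|^{-\bar\nu_j-1})$ along vertical lines. The transform depends on the length $\ell$ of the interval only through $\ell z$. All but countably many lengths therefore avoid zeros on $\operatorname{Re}z=-\gamma$, and we choose one large enough that $x_j$ is interior.

## APPENDIX 2: AUXILIARY RESULTS

**(R1) Dependence.** A factor with linear drift satisfies $\beta\operatorname{var}f(X)\le\int wf'^2$, an inequality of Chernoff type (Klaassen (1985)). Indeed, if $F$ is its distribution function, then

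$$\operatorname{var}f(X)=\iint f'(y)f'(v)\{F(y\wedge v)-F(y)F(v)\}\,dy\,dv.$$

The kernel is symmetric and nonnegative, and its integral in $v$ is $w(y)/\beta$. The vector of factors thus has spectral gap at least $1/C_0$. Consequently, a sum of $n$ terms, each depending on a fixed number of consecutive states, has variance at most $Cn$ times the largest second moment of the terms.

**(R2) Interior estimates** (Moser (1964), Friedman (1964, Chapter 3)). Let $k\ge0$ solve $\partial_tk=ak''+bk'+ck$ on an open rectangle, with time-independent coefficients bounded in $C^s$ and $a$ bounded away from zero. On compact subsets, $k$ and its space derivatives up to order $s$ are bounded by a constant times the $L^1$ norm of $k$. Also, the supremum of $k$ over a compact space interval at one time is at most a constant times its infimum there at a given later time (Harnack's inequality).

**(R3) Smoothness up to the boundary** (Ethier (1978)). Let $a\ge0$ and $b$ be $C^m$ on a compact interval, with $m\ge2$. Suppose that at both ends $a=0$ and $b$ points inward. Then the diffusion semigroup of $a\partial^2+b\partial$ maps $C^m$ into itself, with norm at most $e^{Ct}$ for $\|f\|_m=\sum_{i\le m}\|f^{(i)}\|_\infty$. The constant $C$ depends only on $m$ and on bounds for $a'',\dots,a^{(m)}$ and $b',\dots,b^{(m)}$.

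## APPENDIX 3: PROOFS

We write $\lesssim$ for an inequality up to a constant that is uniform in $n$ and in the models considered. In integrals over $\xi$, $z=-\gamma+i\xi$.

LEMMA 2: *Under A3, for each $j$ and $0\le m\le M$,*

$$(\mathrm A.1)\qquad|\hat\alpha-\alpha|+|\hat\beta_j-\beta_j|+\int|z|^{-M}\big|\hat\varphi_j1_{|\xi|\le H}-\varphi_j\big|\,d\xi=O_p(n^{-1/2}),$$

$$(\mathrm A.2)\qquad\hat D_m-D_m=O_p\Big(h^{s+m}+n^{-1/2}\Big\{\int_{|\xi|\le1/h}|z|^{2\kappa_j-2m}d\xi\Big\}^{1/2}\Big).$$

PROOF: *Step 1: The parameters.* By (R1), the sample mean and autocovariances are root-$n$ consistent. A positive measure with $d$ atoms is determined by its moments of orders $0,\dots,2d-1$. The Jacobian of this moment map is, up to nonzero column factors, a confluent Vandermonde matrix, and so is nonsingular. The inverse map is therefore Lipschitz on the compact range used. Hence

$$e_n\equiv|\hat\alpha-\alpha|+\sum_j|\hat\beta_j-\beta_j|=O_p(n^{-1/2}),\qquad|\hat c_{jk}-c_{jk}|\lesssim e_n.$$

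*Step 2: Linearization.* Let $R_t=\sum_i(X_{it}-l_i)\ge0$. Its density is $\lesssim e^{-3\gamma v}$, and its Laplace transform is $\Phi=\prod_i\Phi_i$. On the path of integration, $m_k$ and $\Phi'/\Phi$ are bounded, and

$$|1/\Phi(z)|\lesssim(1+|z|)^{\nu_j+\kappa_j}\le(1+|z|)^{\bar\nu}.$$

In particular (2.5) holds along the path. Define

$$N_k(z)=\frac{\hat E[(r_{t+k}-\alpha-m_k(z))e^{-zR_t}]}{\Phi(z)},\qquad Q(z)=\frac{\hat E[e^{-zR_t}]}{\Phi(z)}-1,\qquad Z_k(z)=\int_0^zN_k.$$

Then $\hat m_k-m_k=\alpha-\hat\alpha+N_k/(1+Q)$. The variables $N_k$, $Q$, and $Q'$ have mean zero. By (R1), their second moments are $\lesssim(1+|z|)^{2\bar\nu}/n$.

The integral of $|Q'|+\sum_k|N_k|$ over the paths with $|\xi|\le H$ therefore has mean $\lesssim H^{\bar\nu+1}n^{-1/2}\to0$. Also $Q(0)=0$ and $e_nH\to_p0$. So with probability tending to one, $|Q|\le1/2$ on these paths and the error in the exponent of (3.1) is uniformly small. On that event, for $|\xi|\le H$,

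$$(\mathrm A.3)\qquad\Big|\hat\varphi_j-\varphi_j+\varphi_j\sum_k\hat c_{jk}Z_k\Big|\lesssim|z|^{-\nu_j}\{e_n|z|+\Xi(z)\},$$

where

$$\Xi(z)=\sum_k\Big\{|Z_k(z)|^2+\int_0^z|N_kQ|\,|dv|\Big\},\qquad E\,\Xi(z)\lesssim|z|^{2\bar\nu+2}/n.$$

For $|\xi|\le H$, both $E|Z_k|$ and $E\,\Xi$ are $\lesssim|z|^{\bar\nu+1}n^{-1/2}$. Since $M\ge\bar\nu+2$, this range contributes $O_p(n^{-1/2})$ to (A.1). The range $|\xi|>H$ contributes $\lesssim H^{-M}\le n^{-1/2}$. This proves (A.1).

*Step 3: Bias and remainder in (A.2).* Regard $D_m$ as a function of the evaluation point $y$. Then $e^{\gamma y}D_m(y)$ is bounded and integrable, has $s+m$ bounded derivatives near $x_j$, and has Fourier transform $(-z)^{-m}\varphi_j(z)$. The inverse transform of $K$ is a Schwartz function with integral one and all higher moments zero. So replacing $\hat\varphi_j$ by $\varphi_j$ in (3.2) gives $D_m+O(h^{s+m})$.

Since $1/h\le H$, (A.3) applies. The term $e_n|z|^{1-\nu_j}$ contributes $O_p(n^{-1/2})$ if $m\ge1$. If $m=0$ it contributes $O_p(n^{-1/2}/h)$, which is within (A.2) because $\kappa_j>1$. The term $\Xi$ contributes $O_p(h^{-2\bar\nu-2}/n)$. This is $O_p(n^{-1/2})$, because $n^{1/2}=h^{-s-\kappa_j-1/2}$ and $s\ge2\bar\nu+2$.

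*Step 4: The linear term.* It remains to bound $\int\psi(\xi)Z_k(z)\,d\xi$, where

$$\psi(\xi)=e^{z(x_j-l_j)}\cdot\Phi_j(z)(-z)^{-m}K(h\xi).$$

Put $\tau(\xi)=\int_\xi^\infty\psi$ for $\xi>0$ and $\tau(\xi)=-\int_{-\infty}^\xi\psi$ for $\xi<0$. By A3(iv), the expression after the dot is $\lesssim|z|^{-\nu_j-m}$ and its derivative is $\lesssim|z|^{-\nu_j-m-1}$. Since $x_j-l_j\ge1/C_0$, integration by parts gives

$$|\tau(\xi)|\lesssim|z|^{-\nu_j-m}\,1_{|\xi|\le1/h}.$$

In particular $\int\psi$ is bounded. By Fubini's theorem,

$$\int\psi Z_k\,d\xi=Z_k(-\gamma)\int\psi\,d\xi+i\int\tau N_k\,d\xi.$$

The first term is $O_p(n^{-1/2})$. The last integral is the mean-zero average

$$\hat E\big[e^{\gamma R_t}\{(r_{t+k}-\alpha)F_1(R_t)-F_2(R_t)\}\big],$$

where $F_1$ and $F_2$ are the Fourier transforms of $\tau/\Phi$ and $\tau m_k/\Phi$. The diffusion functions grow at most linearly, so $E[(r_{t+k}-\alpha)^2\mid X_t]\lesssim1+R_t^2$. By the bound on the density of $R_t$ and Plancherel's theorem, one summand has second moment

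$$\lesssim\int|\tau/\Phi|^2\,d\xi\lesssim\int_{|\xi|\le1/h}|z|^{2\kappa_j-2m}\,d\xi.$$

Now (R1) gives (A.2). *Q.E.D.*

PROOF OF THEOREM 2(i): By (2.6), $\sigma_j^2(x_j)=2\beta_j(D_2+x_jD_1)/D_0$, and $D_0\ge1/C_0$. By Lemma 2, each ingredient has error $O_p(h^s+n^{-1/2}h^{-\kappa_j-1/2})=O_p(h^s)$. *Q.E.D.*

For the lower bounds, start from the reference model for factor $j$ and drop the subscript $j$. Until the end of the proof of Theorem 2, $x$ means $x_j$ and $\kappa$ means $\kappa_j$.

Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta^{(2M)}(0)\ne0$ and $\zeta^{(2M-2)}(0)\ne0$. For $0\le\theta\le1$ put

$$b(y)=\epsilon h^s\zeta^{(2M)}\Big(\frac{y-x}h\Big),\qquad p_\theta=p+\theta b,\qquad w_\theta(y)=\beta\int_y^\infty v\,p_\theta(v)\,dv,\qquad a_\theta=\frac{w_\theta}{p_\theta}.$$

The drift and the other factors are unchanged. Since $\int b=\int yb=0$, $p_\theta$ is the stationary density of the perturbed factor, and $a_\theta=a_0$ outside $[x-h,x+h]$.

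Both $b$ and $a_\theta-a_0$ are $O(\epsilon)$ in $C^s$. On the line $\operatorname{Re}z=-\gamma$, the changes in $\Phi_j$ and $\Phi_j'$ are $O(\epsilon|z|^{-s})$. By A5, all these models lie in $\mathcal C$ when $\epsilon$ and $h$ are small.

Let $\|\cdot\|_{-\kappa}$ be the norm of the Sobolev space $H^{-\kappa}(\mathbb R)$. Since $2M>\kappa$, scaling gives

$$\delta_n\equiv\|b\|_{-\kappa}\lesssim\epsilon h^{s+\kappa+1/2}=\epsilon n^{-1/2}.$$

LEMMA 3: *The total variation distance between the laws of $(r_1,\dots,r_n)$ at $\theta=0$ and $\theta=1$ is $\lesssim\epsilon$.*

PROOF: *Step 1: Reduction to independent noise.* Consider a CIR factor $V$, measured from its lower boundary, whose gamma law has shape $\nu$ and rate $\omega$. Let $\rho$ be its first autocorrelation and $c=\omega/(1-\rho)$. Its transition has the Poisson–gamma form (see Pitt, Chatfield, and Walker (2002)): draw $N_t\sim\text{Poisson}(c\rho V_t)$, and then $V_{t+1}\sim\text{Gamma}(\nu+N_t,c)$.

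Given all the Poisson variables, the $V_t$ are independent with laws $\text{Gamma}(\nu+N_{t-1}+N_t,\,c(1+\rho))$. Gamma laws are additive in the shape and self-decomposable. So for any $c_*\ge c(1+\rho)$, each $V_t$ is conditionally the sum of a $\text{Gamma}(\nu,c_*)$ variable and an independent remainder.

Apply this to all the CIR factors, with a common $c_*$. In law,

$$r_t=Y_t+\Gamma_t',\qquad Y_t=X_t+\Gamma_t,$$

where $X$ is the perturbed factor and the $\Gamma_t$ are i.i.d. with the $\text{Gamma}(\kappa,c_*)$ density $q$. The sequences $X,\Gamma,\Gamma'$ are independent, and only the law of $X$ depends on $\theta$.

Let $\mathcal I(\theta)$ be the Fisher information of $Y=(Y_1,\dots,Y_n)$. The distance in the lemma is at most $\int_0^1\mathcal I(\theta)^{1/2}d\theta$. It thus suffices to prove $\mathcal I(\theta)\lesssim n\delta_n^2$.

*Step 2: The transition kernel.* Suppress $\theta$. Let $P_t$ be the semigroup of $X$, with symmetric kernel $k_t(y,v)$ relative to $p(v)\,dv$. Fix intervals $J_0\Subset J_1\Subset J_2\Subset I$ around $x$, with $b$ supported in $J_0$. Let $\chi$ be a smooth cutoff, equal to one on $J_1$ and supported in $J_2$. The following hold uniformly in $\theta$ and $h$.

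(a) For $1/2\le t\le1$ and $v\in I$, the function $k_t(\cdot,v)$ is bounded in $C^{M+2}$ on each compact subset of $I$. For $0<t\le1$ and $v\notin J_1$, the same bound holds on a neighborhood of $\bar J_0$.

(b) $k_1\ge c>0$ on $I\times I$.

(c) The operators $\chi P_t\chi$ are bounded on $H^{-\kappa}$ for $t\le1$.

Part (a) follows from (R2) and $\int k_t(y,v)p(y)\,dy=1$. For its second statement, extend $k$ by zero to negative times away from $v$.

For (b), let $f(y)=(y-l)(\bar l-y)$. The function $Lf$ is bounded, and near both endpoints it is bounded away from zero and positive. Hence $Lf\ge c-Cf$, which gives $P_{1/4}f\ge c'>0$ everywhere. So $X_{1/4}$ lies in a fixed compact interval with probability bounded below, whatever the starting point. By Harnack's inequality, $k_{1/2}(y,\cdot)$ is bounded below on that interval for every $y$. The Chapman–Kolmogorov equation and symmetry give (b).

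For (c), $P_t$ is a contraction on $L^2(p)$ that commutes with $L$. Interior regularity for $L$ then bounds $\chi P_t\chi$ on $H^{2m}$ for integers $m$ with $2m\le M+1$. Interpolation gives the bound on $H^\kappa$. Duality and the symmetry of $k_t$ give it on $H^{-\kappa}$. Here and below we use that multiplication by a $C^M$ function is bounded on $H^{\pm\kappa}$ over compact sets.

*Step 3: The score of $X$.* Let a tilde mark a second value of $\theta$, and let primes on $k$ act on its first argument. The two generators differ only on $J_0$. Duhamel's formula gives

$$\tilde k_1(y,v)=P_{1/2}[\tilde k_{1/2}(\cdot,v)](y)+\int_0^{1/2}P_t[(\tilde a-a)\tilde k''_{1-t}(\cdot,v)](y)\,dt.$$

Subtract the same identity with the two models exchanged and with $y$ and $v$ exchanged. The first terms differ by $-\int k_{1/2}(y,\cdot)\,\tilde k_{1/2}(\cdot,v)\,(\tilde p-p)$. Letting $\tilde\theta\to\theta$, and writing a dot for $\partial/\partial\theta$, we obtain $\dot k_1(y,v)=B(y,v)+B(v,y)$, where

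$$B(y,v)=\int_0^{1/2}P_t[\dot a\,k''_{1-t}(\cdot,v)](y)\,dt-\tfrac12P_{1/2}[(b/p)\,k_{1/2}(\cdot,v)](y).$$

Here $\dot a=(\dot w-ab)/p$, and $\dot w$ is the compactly supported primitive of $-\beta yb$. By (a), both functions in square brackets are bounded, are supported in $J_0$, and have $H^{-\kappa}$ norm $\lesssim\delta_n$. By (c) and the second part of (a), uniformly in $v$,

$$(\mathrm A.4)\qquad\|\chi B(\cdot,v)\|_{-\kappa}\lesssim\delta_n,\qquad\sup_{y\notin J_1}|B(y,v)|\lesssim\delta_n.$$

The density of $(X_1,\dots,X_n)$ is $\prod p(X_t)\prod k_1(X_t,X_{t+1})$. Its score is $\sum_tS_t$, with

$$S_t=\frac{b(X_t)}{p(X_t)}+\sum_\pm\frac{B(X_t,X_{t\pm1})}{k_1(X_t,X_{t\pm1})}.$$

At $t=1$ and $t=n$, terms involving a missing neighbor are omitted, here and below. By (b) the score is bounded for fixed $n$. So it has mean zero, and the score of $Y$ is $E[\sum_tS_t\mid Y]$.

*Step 4: The score of $Y$.* Given the other $X$'s, the variable $X_t$ has density proportional to

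$$\Omega_t(y)=k_1(X_{t-1},y)\,k_1(y,X_{t+1})\,p(y)\gtrsim p(y).$$

Regard $S_t$ as a function of $y=X_t$. By (a) and (A.4), uniformly in the neighbors,

$$(\mathrm A.5)\qquad\|\chi S_t\Omega_t\|_{-\kappa}\lesssim\delta_n.$$

In particular, $c_t=E[\chi(X_t)S_t\mid X_{t\pm1}]$ satisfies $|c_t|\lesssim\delta_n$. Write

$$S_t=S_t'+S_t'',\qquad S_t'=\chi(X_t)S_t-c_t.$$

By (A.4) and (b), $|S_t''|\lesssim\delta_n$. The sum of the $S_t''$ has mean zero, so by (R1) its second moment is $\lesssim n\delta_n^2$. Conditioning on $Y$ does not increase it.

Now consider the sum of $S_t'$ over even $t$. Conditioning on the odd-dated $X$'s as well as on $Y$ can only increase the second moment of its conditional expectation. Given the odd-dated $X$'s, the pairs $(X_t,Y_t)$ with $t$ even are independent of each other and of the odd-dated $Y$'s, and each $S_t'$ is centered. The cross terms therefore vanish. The term for date $t$ is at most the expectation of

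$$\frac1{\int\Omega_t}\int\frac{\{(\chi S_t\Omega_t)*q\}^2}{\Omega_t*q}\,dy.$$

The numerator vanishes for $y<\inf J_2$. For $y\ge\inf J_2$ the denominator is $\gtrsim(1+|y|)^{\kappa-1}e^{-c_*y}$, because $\Omega_t$ is bounded below on an interval to the left of $J_2$.

The Fourier transform of $q$ is $(1+i\xi/c_*)^{-\kappa}$, so (A.5) gives $\|(\chi S_t\Omega_t)*q\|_{L^2}\lesssim\delta_n$. This controls the integral over $y\le\sup J_2+1$. For larger $y$, the function $q(y-\cdot)$ is smooth near $J_2$, and (A.5) gives

$$|(\chi S_t\Omega_t)*q\,(y)|\lesssim\delta_n(1+|y|)^{\kappa-1}e^{-c_*y}.$$

Each date thus contributes $\lesssim\delta_n^2$. The odd dates are treated in the same way, and $\mathcal I(\theta)\lesssim n\delta_n^2$ follows. *Q.E.D.*

PROOF OF THEOREM 2(ii): Fix $\epsilon$ so that the distance in Lemma 3 is at most $1/2$. Then under one of the two models, any estimator of any functional errs by at least half the difference of its two values with probability at least $1/4$. Here

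$$a_1(x)-a_0(x)=\frac{\dot w(x)-a_0(x)b(x)}{p_1(x)},$$

where $\dot w(x)=O(h^{s+1})$ and $b(x)$ is a nonzero multiple of $h^s$. So $|a_1(x)-a_0(x)|\gtrsim h^s$. The two models share $\alpha$, all the speeds, and all other factors. *Q.E.D.*

PROOF OF LEMMA 1: Write $x=x_j$, $J=[x-1/C_0,\,x+1/C_0]$, $\delta p=p-\tilde p$, and $\delta\beta=\beta-\tilde\beta$. Extend $p,w,\tilde p,\tilde w$ by zero. In $\|\cdot\|_m$ the highest derivative may be a weak one.

*Step 1: Smoothness of prices.* For every model in $\mathcal C_j$, $t\le T$, $2\le m\le s$, and $f\in C^m(\bar I)$,

$$(\mathrm A.6)\qquad\|e^{tA}f\|_m\lesssim\|f\|_m.$$

Suppose first that $I$ is bounded. Then (R3) applies to the risk-neutral diffusion. Since $y\ge-C_0$, multiplication by $e^{-\varepsilon y}$ has norm at most $1+C\varepsilon$. Alternate these two operations in time steps $\varepsilon\to0$. The products converge pointwise to the Feynman–Kac expectation, and the bound passes to the limit.

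If $I$ is unbounded, use $a(y)(1-y/N)$ on $[l,N]$ in place of $a$. Its derivatives are bounded uniformly in $N$, and the diffusions converge weakly as $N\to\infty$. This proves (A.6).

Extend $\tilde u(t,\cdot)$ to $\mathbb R$ as $g+\mathcal E(\tilde u-g)$, where $\mathcal E$ is the linear extension by reflection of order $s$ near the finite endpoints. Then $\tilde u(0,\cdot)=g$ everywhere. Put

$$v_1=\partial_t\tilde u+\beta y\tilde u'+y\tilde u,\qquad v_2=\tilde u''+\lambda\tilde u'.$$

By (A.6) and the equation $\partial_t\tilde u=\tilde A\tilde u$ on $\tilde I$, the space derivatives of $v_1$ and $v_2$ up to order $M$ are $\lesssim1+|y|$. On $J$, the derivatives $\partial_t^i\partial_y^m$ of $v_1$ and $v_2$ are bounded for $2i+m\le s-2$.

*Step 2: An exact representation.* The operator $A$ is symmetric with respect to $e^{\lambda y}p(y)\,dy$. Let $k(t,\cdot)$ be the density, relative to this measure, of the discounted risk-neutral law at time $t$ of the first model started at $x$. Then $\partial_tk=Ak$ and $\int ke^{\lambda y}p\le e^{C_0t}$. Itô's formula gives

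$$\tilde u(T,x)-u(T,x)=\int_0^T\!\!\int k(t,y)e^{\lambda y}\,(pv_1-wv_2)(T-t,y)\,dy\,dt.$$

The equation for $\tilde u$ says that $\tilde pv_1-\tilde wv_2=\delta\beta\,\tilde p\,y\tilde u'$ on all of $\mathbb R$. Also,

$$w(y)-\tilde w(y)=\beta\int_y^\infty v\,\delta p(v)\,dv+\delta\beta\,\tilde w(y)/\tilde\beta.$$

Extend $k$ to $\mathbb R$ as in Step 3 below. Subtracting, and integrating by parts with $\int v\,\delta p=0$, we get

$$(\mathrm A.7)\qquad\tilde u(T,x)-u(T,x)=\int\varrho\,\delta p\,dy+O(|\delta\beta|),$$

where

$$\varrho(y)=V_1(y)-\beta y\int_0^yV_2,\qquad V_i(y)=e^{\lambda y}\int_0^Tk(t,y)\,v_i(T-t,y)\,dt.$$

The bounds in Step 3, with A3(iii) and $\lambda\le\gamma/2$, justify these operations and the remainder.

*Step 3: Regularity of $\varrho$.* The functions $k(t,\cdot)$ are bounded in $L^1(J)$. Extend $k$ by zero to $t<0$. By (R2), it is bounded with $s$ space derivatives in the interior of $J$, away from $(t,y)=(0,x)$.

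Let $J'$ be the middle half of $J$. Take a smooth $\chi$, supported inside $J'$ and equal to one near $x$. The function $(1-\chi)k$ starts from zero and solves the pricing equation with source $A(\chi k)-\chi Ak$. This source is bounded in $\|\cdot\|_M$. Duhamel's formula and (A.6) give $\|(1-\chi)k(t)\|_M\lesssim1$. We extend this part of $k$ beyond $I$ by reflection. This controls $V_1$ and $V_2$ outside the support of $\chi$.

On $J'$, let $k^{[0]}=k$ and $k^{[m]}(t)=\int_0^tk^{[m-1]}$. In the sense of distributions,

$$Ak^{[m]}(t)=k^{[m-1]}(t)-\frac{t^{m-1}}{(m-1)!}\,\frac{\delta_{(x)}}{e^{\lambda x}p(x)},$$

where $\delta_{(x)}$ is the unit mass at $x$. So for $m\ge1$, $k^{[m]}(t,\cdot)$ is continuous, and its derivative jumps at $x$ by $-t^{m-1}/\{(m-1)!\,e^{\lambda x}w(x)\}$.

On each side of $x$ this is an ordinary differential equation, with bounded initial data at the end of $J'$. Let $N=\lceil(M+1)/2\rceil$. By induction, $k^{[N]}(t)$ has $2N$ derivatives bounded in $L^1$ on each side, and hence $M$ bounded derivatives. Since $k(T)$ is smooth, every $k^{[m]}(T)$ also has $M$ bounded derivatives on each side. Integrating by parts in time,

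$$\int_0^Tk(t)v_i(T-t)\,dt=\sum_{m=1}^Nk^{[m]}(T)\,\partial_t^{m-1}v_i(0)+\int_0^Tk^{[N]}(t)\,(\partial_t^Nv_i)(T-t)\,dt.$$

The required derivatives of $v_i$ are bounded because $2N+M\le2M+2\le s-2$.

Thus $\varrho$ is continuous. On each side of $x$, for $y\ge-C_0-1$, its derivatives up to order $M$ are $\lesssim(1+|y|)^3e^{\lambda y}$. Adding the jumps in the last display and using Taylor's formula gives

$$(\mathrm A.8)\qquad\varrho'(x+)-\varrho'(x-)=-v_1(T,x)/w(x).$$

*Step 4: The bounds.* Removing the jumps in the derivatives, write

$$\varrho(y)=\sum_{m=2}^Mc_m\frac{(y-x)_+^{m-1}}{(m-1)!}+\varrho_0(y),$$

where the $c_m$ are bounded and $\varrho_0$ has $M$ weak derivatives. The sum contributes $\sum c_m\,\delta D_m$ to (A.7).

Cut $\varrho_0$ off smoothly to the left of $-C_0$, which does not change its integral against $\delta p$. Then $e^{-\gamma y}\varrho_0$ has $M$ derivatives bounded in $L^1$, so its Fourier transform is $\lesssim|z|^{-M}$. Parseval's identity gives $|\int\varrho_0\,\delta p|\lesssim\int|z|^{-M}|\delta\varphi|\,d\xi$. This proves the first inequality.

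For the second, start the first model from the density $p$. Then $k(t)=e^{tA}e^{-\lambda y}$, which is bounded in $\|\cdot\|_M$ by (A.6). Now (A.7) represents $\int(\tilde u-u)(T)\,p$, and the derivatives of $\varrho$ have no jumps. Both this term and the remaining term $\int\tilde u(T)\,\delta p$ are $\lesssim\bar\Delta$, by Parseval's identity as before. *Q.E.D.*

PROOF OF THEOREM 3: By Lemma 2, the true factor $j$ is within $O_p(n^{-1/2})$ of the sample quantities in $\bar\Delta$.

In $\Delta$, the largest additional bound is (A.2) with $m=2$. If $\kappa_j<3/2$, the integral there is bounded and $h^{s+2}\le n^{-1/2}$. If $\kappa_j=3/2$, the integral is of order $\log n$ and $h^{s+2}=n^{-1/2}$. If $\kappa_j>3/2$, both terms are of order $h^{s+2}$. In each case the distance is $O_p(\rho_n)$. By the triangle inequality, each fitted factor is within the same order of the true one.

Replacing $\alpha$ by $\hat\alpha$ changes prices by $O_p(n^{-1/2})$. Next replace the true factors by the fitted ones, one at a time. When factor $j$ is replaced, integrate out all the others. This leaves a one-factor pricing problem whose payoff has derivatives of orders $0,\dots,s$ bounded by a constant. Lemma 1 gives (i) and (ii).

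For (iii), use the two models of Lemma 3, with $\epsilon$ fixed as in the proof of Theorem 2(ii), and integrate out their common factors. Apply (A.7) with the tilde on the reference model, so that $\delta\beta=0$ and $\delta p=b$. Then

$$v_1(T,x)=\tilde a(x)\,(\tilde u''+\lambda\tilde u')(T,x),$$

which does not depend on $n$ and is nonzero by (4.2). The function $b$ is orthogonal to affine functions, and $\varrho$ has bounded second derivatives on each side of $x$. By (A.8),

$$\int\varrho\,b\,dy=-\frac{v_1(T,x)}{w(x)}\,\epsilon h^{s+2}\,\zeta^{(2M-2)}(0)+O(h^{s+3}).$$

The two prices therefore differ by at least a constant times $h^{s+2}=\rho_n$. The two-point argument in the proof of Theorem 2(ii) completes the proof. *Q.E.D.*

## REFERENCES

- AÏT-SAHALIA, Y. (1996): "Nonparametric Pricing of Interest Rate Derivative Securities," *Econometrica*, 64, 527–560.
- ALBERTI, G. S., D. BARNES, A. JAMBHALE, AND R. NICKL (2024): "On Low Frequency Inference for Diffusions without the Hot Spots Conjecture," arXiv:2410.19393.
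- BIBBY, B. M., I. M. SKOVGAARD, AND M. SØRENSEN (2005): "Diffusion-Type Models with Given Marginal Distribution and Autocorrelation Function," *Bernoulli*, 11, 191–220.
- BONHOMME, S., AND J.-M. ROBIN (2010): "Generalized Non-Parametric Deconvolution with an Application to Earnings Dynamics," *Review of Economic Studies*, 77, 491–533.
- CHEN, R.-R., AND L. SCOTT (1993): "Maximum Likelihood Estimation for a Multifactor Equilibrium Model of the Term Structure of Interest Rates," *Journal of Fixed Income*, 3, 14–31.
- CHEN, X., L. P. HANSEN, AND J. SCHEINKMAN (2009): "Nonlinear Principal Components and Long-Run Implications of Multivariate Diffusions," *Annals of Statistics*, 37, 4279–4312.
- COX, J. C., J. E. INGERSOLL, AND S. A. ROSS (1985): "A Theory of the Term Structure of Interest Rates," *Econometrica*, 53, 385–407.
- ETHIER, S. N. (1978): "Differentiability Preserving Properties of Markov Semigroups Associated with One-Dimensional Diffusions," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 45, 225–238.
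- FAN, J. (1991): "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems," *Annals of Statistics*, 19, 1257–1272.
- FORMAN, J. L., AND M. SØRENSEN (2008): "The Pearson Diffusions: A Class of Statistically Tractable Diffusion Processes," *Scandinavian Journal of Statistics*, 35, 438–465.
- FRIEDMAN, A. (1964): *Partial Differential Equations of Parabolic Type*. Englewood Cliffs, NJ: Prentice-Hall.
- GASSIAT, É., S. LE CORFF, AND L. LEHÉRICY (2020): "Identifiability and Consistent Estimation of Nonparametric Translation Hidden Markov Models with General State Space," *Journal of Machine Learning Research*, 21.
- GOBET, E., M. HOFFMANN, AND M. REISS (2004): "Nonparametric Estimation of Scalar Diffusions Based on Low Frequency Data," *Annals of Statistics*, 32, 2223–2253.
- HANSEN, L. P., J. A. SCHEINKMAN, AND N. TOUZI (1998): "Spectral Methods for Identifying Scalar Diffusions," *Journal of Econometrics*, 86, 1–32.
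- HU, Y., AND M. SHUM (2012): "Nonparametric Identification of Dynamic Models with Unobserved State Variables," *Journal of Econometrics*, 171, 32–44.
- KLAASSEN, C. A. J. (1985): "On an Inequality of Chernoff," *Annals of Probability*, 13, 966–974.
- KOTLARSKI, I. (1967): "On Characterizing the Gamma and the Normal Distribution," *Pacific Journal of Mathematics*, 20, 69–76.
- KRISTENSEN, D. (2008): "Estimation of Partial Differential Equations with Applications in Finance," *Journal of Econometrics*, 144, 392–408.
- KRISTENSEN, D. (2010): "Pseudo-Maximum Likelihood Estimation in Two Classes of Semiparametric Diffusion Models," *Journal of Econometrics*, 156, 239–259.
- LI, T., AND Q. VUONG (1998): "Nonparametric Estimation of the Measurement Error Model Using Multiple Indicators," *Journal of Multivariate Analysis*, 65, 139–165.
- LONGSTAFF, F. A., AND E. S. SCHWARTZ (1992): "Interest Rate Volatility and the Term Structure: A Two-Factor General Equilibrium Model," *Journal of Finance*, 47, 1259–1282.
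- MOSER, J. (1964): "A Harnack Inequality for Parabolic Differential Equations," *Communications on Pure and Applied Mathematics*, 17, 101–134.
- NICKL, R. (2024): "Consistent Inference for Diffusions from Low Frequency Measurements," *Annals of Statistics*, 52, 519–549.
- PITT, M. K., C. CHATFIELD, AND S. G. WALKER (2002): "Constructing First Order Stationary Autoregressive Models via Latent Processes," *Scandinavian Journal of Statistics*, 29, 657–663.
- SCHENNACH, S. M. (2004): "Estimation of Nonlinear Models with Measurement Error," *Econometrica*, 72, 33–75.
- SCHOLZ, T., ET AL. (2017): "Parameter-Free Resolution of the Superposition of Stochastic Signals," *Physics Letters A*, 381; arXiv:1510.07285.
- SHIGA, T., AND S. WATANABE (1973): "Bessel Diffusions as a One-Parameter Family of Diffusion Processes," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 27, 37–46.
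- WEIDMANN, J. (1987): *Spectral Theory of Ordinary Differential Operators*, Lecture Notes in Mathematics 1258. Berlin: Springer-Verlag.
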